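# THE COST OF CLOSING A FEEDBACK LOOP BETWEEN BLACK-BOX STOCHASTIC SIMULATION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many runs are needed to simulate two mutually dependent stochastic models when each reads a whole input file, writes a whole output file, and offers no control of its seed. We assume finite alphabets and an entropy-regularity condition that covers all stationary ergodic loops. Over a horizon $T$ the answer is $2^{ET+o(T)}$, where $E$ is the largest of three rates: the directed information in each direction and the smaller of the two causally conditioned entropies. A new result-caching procedure attains this number, with vanishing total-variation error and no knowledge of the models. No procedure attains a smaller exponent, even if only a final output bit of each model is unknown. We also determine the tradeoff between the two models' run-count exponents, in the worst case over loops with given rates, and extend the formula to any fixed number of models that can all read one another's outputs.

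## 1 INTRODUCTION

Composite-modeling platforms such as Splash couple existing simulation models loosely. A component reads a complete dataset, runs to the end of its horizon, and writes a complete dataset. Haas (2014) showed, for two models in series, that caching and reusing upstream outputs can yield arbitrarily large efficiency gains. That paper leaves data flow in both directions as a key challenge, one that has to be met before efficiency improvement can begin.

Feedback is easy to handle when both models accept seeds. Fix the seeds and pass the files back and forth. Each sweep makes one more time step correct, so $2T$ runs give an exact trajectory of length $T$. This is waveform relaxation (Lelarasmee et al. 1982). As Haas notes, however, a component need not accept a seed. A model that is rerun on a corrected input then draws new random numbers, and contradicts the output to which its partner has already responded.

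**Example 1** Model $M_1$ outputs a load $x_t$, uniform on $\{0,1,2,3\}$ if the previous control signal is 1 and uniform on $\{4,5,6,7\}$ otherwise. Model $M_2$ sets the signal $y_t$ to the indicator of $x_t \bmod 4\ge 2$, but errs with probability $0.11$. A user who knows none of this can grow a trajectory step by step, rerunning the models until they reproduce the part already fixed. Fixing the signals costs about $2^{T}$ runs, fixing the loads about $2^{2.5T}$, and fixing both about $2^{2T}$.

Now fix the signals and cache about $2^{T/2}$ runs of $M_1$. Roughly one of them is compatible with the signals, and confirming compatibility takes $2^{T/2}$ runs of $M_2$. Testing every cached run would again cost $2^T$. But most candidates can be dismissed on a prefix. A prefix of length $t$ takes $2^{t/2}$ runs to test, and only a fraction $2^{-t/2}$ of the candidates get that far. Every stage therefore costs about $2^{T/2}$.

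We develop this idea into a procedure called the *cached sieve*. For finite-alphabet loops that are regular in the sense of Section 3, we prove that its run-count exponent is optimal among black-box procedures (Corollary 1). We also find the worst-case tradeoff between runs of $M_1$ and runs of $M_2$ (Theorems 1 and 2), which is the counterpart for feedback of the replication fraction in Haas (2014). Theorem 3 gives bounds at a finite horizon, without regularity, when the transition probabilities of one model are known.

The answers involve directed information and causal conditioning (Massey 1990, Kramer 1998); see Permuter et al. (2011) for their roles in other problems. The closest earlier results that we know concern a black box coupled to a *known* controller. Kearns et al. (2000) evaluate such controllers from open-loop trajectories at a cost exponential in the horizon. Chatterjee and Diaconis (2018) show that importance sampling needs a sample size exponential in a relative entropy, and Theorem 3(a) iterates their truncation argument with the resampling step of Rubin (1987). Recent work treats the sharing of stochastic workflow nodes across runs (Sun et al. 2026) and online learning from unconditional simulator runs (Voitovych et al. 2026). We know of no earlier determination of the exponent for two black boxes.

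Several of our tools are borrowed. Elimination on prefixes resembles sequential decoding (Wozencraft 1957). We pass from probability estimates to samples as in Jerrum et al. (1986), with a final weight as in Knuth (1975). The lower bounds use random functions to defeat replay, as do Goldreich and Krawczyk (1996).

## 2 RESULT CACHING FOR TWO MODELS IN A LOOP

Fix finite alphabets $\mathcal X$ and $\mathcal Y$, and set $q=|\mathcal X||\mathcal Y|$. Write $x^t=(x_1,\dots,x_t)$ and $x=x^T$. Logarithms are to base 2.

At step $t$, model $M_1$ draws $x_t$ from $A_t(\cdot\mid x^{t-1},y^{t-1})$, and then $M_2$ draws $y_t$ from $B_t(\cdot\mid x^{t},y^{t-1})$. The kernels may depend on the whole history, so hidden internal states are allowed. Set
$$A(x^t\|y^t)=\prod_{u\le t}A_u(x_u\mid x^{u-1},y^{u-1}),\qquad B(y^t\|x^t)=\prod_{u\le t}B_u(y_u\mid x^{u},y^{u-1}).$$
The closed-loop trajectory $(X,Y)$ has law
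$$p(x^t,y^t)=A(x^t\|y^t)\,B(y^t\|x^t).\tag{1}$$
We also write $p$ for its marginals.

A *run* of $M_1$ takes any input $y$ and returns $x$ with probability $A(x\|y)$, using fresh randomness. Runs of $M_2$ are defined likewise, and short inputs are padded arbitrarily. A *procedure with budgets* $(n_1,n_2)$ is a randomized adaptive rule that makes at most $n_i$ runs of $M_i$. It may store and inspect every output. Only runs are charged.

The sieve has the following parameters:

- a block length $\ell$, which defines *checkpoints* $t_k=\min(k\ell,T)$ for $0\le k\le K=\lceil T/\ell\rceil$;
- a distinguished checkpoint $s^*$;
- a cache size $n$ and a cap on the number of $M_2$ runs;
- two rates $\hat h_1,\hat h_2$, which define $m_u=\lceil 2^{\hat h_2u+2\ell}\rceil$ and $r_u=\max(1,\,n2^{-\hat h_1u-2\ell})$.

A *pattern* is a pair $C=(x^s,y^t)$, where $s\le t$ are checkpoints. The sieve estimates $p(C)$ as follows.

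1. Run $M_1$ on $y^t$ a total of $n$ times and cache the outputs. Let $N(w)$ be the number of cached outputs that begin with the word $w$.
2. Visit the checkpoints $u$ from $s$ to $t$. At $u=s$ the only candidate is $x^s$. Later, the candidates are the words of length $u$ whose prefix survived the preceding checkpoint. Discard a candidate $w$ if $N(w)<r_u$. Otherwise *test* it by running $M_2$ on $w$ a total of $m_u$ times. It *survives* if some output begins with $y^u$.
3. For each survivor $w$ at checkpoint $t$, make $m_t$ further runs of $M_2$ on $w$. Let $\hat B(w)$ be the fraction that begin with $y^t$, and set $W(w)=N(w)\hat B(w)/n$. All other words have weight zero. Return $\hat p(C)=\sum_wW(w)$.

If the cap would be exceeded, the sieve stops and sets all weights to zero. Observe that a prefix is tested once, however many cached runs share it.

To sample a trajectory, start from the empty pattern $C_0$. For $k=1,\dots,K$, list the patterns with $(s,t)=(\min(t_k,s^*),t_k)$ that extend $C_{k-1}$. There are at most $q^\ell$ of them. Sieve each one, let $S_k$ be the sum of the estimates, and select $C_k$ with probability $\pi_k=\hat p(C_k)/S_k$. If $S_k=0$, give up.

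Finally, sieve $C_K=(x^{s^*},y)$ afresh, obtaining weights $W'$ with total $\hat p'$. With probability $\min(1,\hat p'/\prod_k\pi_k)$, select $w$ in proportion to $W'(w)$ and output $(w,y)$. Otherwise give up.

Thus the sampler fixes both streams up to time $s^*$, and only $y$ afterwards. A mirror version exchanges the roles of the two models. Section 5 explains how the parameters are chosen from the budgets.

## 3 OPTIMIZING THE RUN BUDGETS

Consider a sequence of model pairs, indexed by $T$, on fixed alphabets. Call it *regular with rates* $(h_1,h_2,d_1,d_2)$ if, for all integer sequences $0\le s\le t\le T$,
$$-\log A(X^t\|Y^t)=h_1t+o_P(T),\qquad -\log B(Y^t\|X^t)=h_2t+o_P(T),\tag{2}$$
$$-\log p(X^s,Y^t)=(h_1+h_2)s+(h_2+d_1)(t-s)+o_P(T),\tag{3}$$
$$-\log p(X^t,Y^s)=(h_1+h_2)s+(h_1+d_2)(t-s)+o_P(T).\tag{4}$$
Here $h_i$ is the rate at which $M_i$ injects noise into its output, that is, its causally conditioned entropy rate. The number $d_i$ is the rate of directed information from $M_i$ to its partner. Indeed,
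$$\iota:=\log\frac{B(Y\|X)}{p(Y)}=d_1T+o_P(T).$$
Since $E[2^{-\iota}]\le1$ and $p(Y)\ge p(X,Y)$, we have $0\le d_1\le h_1$. Similarly $0\le d_2\le h_2$.

**Proposition 1** Suppose that the closed-loop law of $\{(X_t,Y_t)\}_{t\ge1}$ is bounded above by a constant multiple of a stationary ergodic law. Then its truncations at $T$ form a regular sequence.

In particular, two time-homogeneous finite-state models form a regular loop from any initial state if their joint chain is irreducible.

Take budgets $n_i=\lfloor2^{\alpha_iT}\rfloor$ with $\alpha_i\ge0$, and define
$$\psi(\alpha)=h_2+(d_1-h_2)^+\,(1-\alpha/h_1)^+,\qquad \mathscr R_1=\{(\alpha_1,\alpha_2):\alpha_1>d_1,\ \alpha_2>\psi(\alpha_1)\},\tag{5}$$
where $\psi\equiv h_2$ if $h_1=0$. Define $\mathscr R_2$ by exchanging the indices 1 and 2, and set $\mathscr R=\mathscr R_1\cup\mathscr R_2$. All proofs are in the appendices.

**Theorem 1** The cached-sieve procedure, which is given only $T$, the alphabets and the budgets, has the following properties.

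(a) For every pair of models, it outputs each trajectory $(x,y)$ with probability at most $p(x,y)$. Its total-variation error therefore equals the probability that it gives up.

(b) For every regular sequence with $(\alpha_1,\alpha_2)\in\mathscr R$, that probability tends to zero.

A procedure that knew the models completely would need no runs, so a lower bound must leave something unknown. One bit per model is enough.

A *sign extension* of a pair adds a step $T+1$, at which each model outputs a sign that is a deterministic function of $(x,y)$. Sign extensions of a regular sequence are regular with the same rates, because the quantities in (2)–(4) change by $O_P(1)$. Let $\theta$ be the closed-loop mean of the product of the signs. Say that a sequence of estimators *fails* if
$$P(|\hat\theta-\theta|\ge1/2)\ge1/2-o(1).$$

**Theorem 2** (a) Fix any regular sequence. Suppose that $\alpha_1<d_1$, or that $\alpha_2<d_2$, or that both $\alpha_1<h_1$ and $\alpha_2<h_2$. Then every sequence of estimators with these budgets fails on some sequence of sign extensions, even if it knows the unextended models.

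(b) Fix any rates with $0\le d_i\le h_i$. There are finite alphabets such that, whenever $(\alpha_1,\alpha_2)$ lies outside the closure of $\mathscr R$, every sequence of estimators with these budgets fails on some regular sequence having these rates.

The same thresholds apply to sampling, since averaging $T$ accurate samples estimates $\theta$ and leaves the exponents unchanged. Equal budgets give our main formula.

**Corollary 1** For a regular sequence, set
$$E=\max\{d_1,\ d_2,\ \min(h_1,h_2)\}.$$
If $\alpha>E$, then $2^{\alpha T}$ runs in total suffice to sample the loop, or any sign extension of it, with vanishing error. If $\alpha<E$, then every sequence of estimators using that many runs fails on some sequence of sign extensions.

Table 1: Run-count exponents of the schemes in Example 1.

| Scheme | Runs of $M_1$ | Runs of $M_2$ |
|---|---|---|
| Rejection, fixing $Y$ | $h_2+d_1$ | $h_2+d_1$ |
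| Rejection, fixing $X$ | $h_1+d_2$ | $h_1+d_2$ |
| Rejection, fixing both | $h_1$ | $h_2$ |
| Cached sieve, $s^*=0$ | $d_1$ | $\psi(d_1)$ |

Table 1 shows that the sieve replaces a sum of rates by at most their maximum. The noisier model's own entropy drops out of $E$, and only the information that its partner absorbs matters. If $M_1$ is expensive and $M_2$ is cheap, then $2^{d_1T+o(T)}$ expensive runs are necessary and sufficient. This gives directed information an operational meaning in simulation.

When $d_1>h_2$, the boundary of $\mathscr R_1$ has a sloped edge. Along it, extra runs of $M_1$ let us fix a longer prefix of $x$, which saves tests. For instance, lower the error probability in Example 1 until $h_2=0.2$. Then $h_1=2$, $d_1=0.8$, and the edge runs from $(0.8,\,0.56)$ to $(2,\,0.2)$.

In larger loops the noise rates do not add.

**Corollary 2** Let a fixed number $L\ge2$ of finite-alphabet models act in a fixed order within each step, each able to read all earlier outputs. Suppose that their causal likelihoods satisfy (2) with rates $h_1\ge\dots\ge h_L$. Suppose also that the joint output $Y$ of $M_2,\dots,M_L$ satisfies
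$$-\log p(Y^t)=(h_2+\dots+h_L+d_1)t+o_P(T)$$
for all sequences $t\le T$. Then the conclusions of Corollary 1 hold with $E=\max(d_1,h_2)$.

The next result needs no regularity and is informative for weakly coupled models.

**Theorem 3** Suppose that the kernels $B_t$ are known. Set $\eta(\gamma)=P(\iota>\gamma)$.

(a) For each $n$, a procedure that makes $(T+1)n$ runs of $M_1$ and knows nothing about $M_1$ samples the loop with total-variation error at most
$$(T+1)\inf_\gamma\big[2\eta(\gamma)+(2^\gamma/n)^{1/2}\big].$$

(b) For each $\gamma$, every estimator that makes $n$ runs of $M_1$ errs by at least $\eta(\gamma)$, with probability at least $(1-n2^{-\gamma})/2$, on some sign extension in which the sign of $M_2$ is constant.

Thus polynomially many runs suffice whenever $\iota=O(\log T)$ outside an event of probability $o(1/T)$, however noisy the models are.

## 4 POINT AND INTERVAL ESTIMATION

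Suppose that we want $E[f(X,Y)]$, where $0\le f\le1$. Execute the procedure $R$ times independently. Let $\underline f$ be the average of $f$ when each execution that gives up is scored as 0, and let $\overline f$ be the average when it is scored as 1.

By Theorem 1(a), $E[\underline f]\le E[f(X,Y)]\le E[\overline f]$. Hoeffding's inequality then shows that
$$\Big[\,\underline f-\sqrt{\ln(2/\delta)/(2R)},\ \ \overline f+\sqrt{\ln(2/\delta)/(2R)}\,\Big]$$
has coverage at least $1-\delta$. This holds for every pair of models, every horizon and every budget. An inadequate budget widens the interval but does not invalidate it.

Under the conditions of Theorem 1(b), taking $R=T$ makes the width tend to zero in probability, so that the midpoint is a consistent estimator.

## 5 SETTING THE SIEVE PARAMETERS

The best parameters depend on the unknown rates. Since no choice of parameters can violate Theorem 1(a), we can simply try them all.

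A *setting* consists of an orientation (direct or mirror), a block length $\ell\le T$, a checkpoint $s^*$, a power of two $n\le\max(n_1,n_2)$, and multiples $\hat h_1,\hat h_2$ of $1/T$ in $[0,1+\log q]$. Let $J$ be the number of settings. For budgets $\lfloor2^{\alpha_iT}\rfloor$, it is polynomial in $T$.

Give each execution of the sampler a fraction $1/(J(T+1))$ of each budget, divided equally among its at most $Kq^\ell+1$ sieves. This determines the cap. A setting whose cache size exceeds its allowance gives up at once.

Execute every setting $T$ times, select one that gave up least often, and return the result of a fresh execution of it. This is the procedure of Theorem 1.

## 6 CONCLUSION

For regular finite-alphabet loops, the cost of feedback without seeds is governed by directed information and by the noise of the quieter model. Result caching attains the optimal exponent. That exponent is zero only when both information rates and one noise rate vanish, whereas seeded models need just $2T$ runs. A platform that supports feedback therefore has a strong reason to require seed control from its components.

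Theorems 1 and 2 identify exponents only, and we have not optimized the subexponential factors. The lower bounds allow a model's last output to depend arbitrarily on the history, so known structure, such as a short memory, can be worth a great deal. The sloped edge of $\mathscr R$ is shown to be optimal in the worst case for given rates, not for each individual loop. We leave open the exponent for sparse networks, in which each model is known to read only some of the others.

## A PROOF OF THEOREM 1

The argument uses only (1) and the distribution of a run, so it applies equally to the mirror version. It is convenient to imagine that every word has its own independent test runs and its own $\hat B(w)$, generated when needed. Similarly, every pattern has its own sieve, and every final pattern has a second one.

**Lemma 1** For every setting and pattern, $E[W(w)]\le p(w,y^t)$, and hence $E[\hat p(C)]\le p(C)$. For every setting, the sampler outputs $(x,y)$ with probability at most $p(x,y)$.

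*Proof.* We have $W(w)\le (N(w)/n)\hat B(w)$. The two factors are independent, with means $A(w\|y^t)$ and $B(y^t\|w)$, so the first assertion follows from (1).

A trajectory determines its patterns $C_1,\dots,C_K$. Given the results of all sieves, the probability of outputting $(x,y)$ is
$$\min\Big(\prod_k\pi_k,\ \hat p'\Big)\frac{W'(x)}{\hat p'}\le W'(x),$$
where the left side is zero if $\hat p'=0$. Take expectations. □

Now fix a regular sequence and assume, by symmetry, that $(\alpha_1,\alpha_2)\in\mathscr R_1$. Choose $\beta\in[d_1,h_1]$ with $\beta<\alpha_1$ and $\psi(\beta)<\alpha_2$. If $\alpha_1>h_1$, take $\beta=h_1$, and otherwise take $\beta$ slightly below $\alpha_1$. Write $\beta=\sigma h_1+(1-\sigma)d_1$ with $\sigma\in[0,1]$.

For a small constant $\varepsilon>0$, consider the setting
$$\ell=\lceil\varepsilon T\rceil,\qquad n=2^{\lceil\beta T\rceil+3\ell},\qquad \hat h_i=\lceil h_iT\rceil/T,$$
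with $s^*$ the largest checkpoint not exceeding $\sigma T$. Then $K$ is bounded as $T\to\infty$. Constants implicit in $O(\ell)$ depend only on the alphabets.

Fix $k\le K$, and put $t=t_k$ and $s=\min(t_k,s^*)$. Call $C=(x^s,y^t)$ *typical* if, for each checkpoint $u\in[s,t]$,
$$\big|\log p(x^s,y^u)+h_2u+h_1s+d_1(u-s)\big|\le\ell.\tag{6}$$
By (3), the pattern $(X^s,Y^t)$ is typical with probability tending to one.

**Lemma 2** Let $C=(X^s,Y^t)$ be drawn from $p$, and run the sieve on $C$ without a cap. Then $E[(1-\hat p(C)/p(C))^+]\to0$.

*Proof.* Given $C$, let $G$ be the set of words $w$ of length $t$ that extend $x^s$ and satisfy
$$|\log A(w^u\|y^u)+h_1u|\le\ell,\qquad|\log B(y^u\|w^u)+h_2u|\le\ell$$
at every checkpoint $u\in[s,t]$. Set $p_G=\sum_{w\in G}p(w,y^t)$. By (2),
$$E[1-p_G/p(C)]=P(X^t\notin G)\to0.$$

Condition on a typical $C$, and set $\tilde p=\sum_{w\in G}N(w)B(y^t\|w)/n$. This is an average of $n$ i.i.d. nonnegative variables with mean $p_G\le p(C)$, each at most $2^{-h_2t+\ell}$. By (6),
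$$\frac{\mathrm{Var}[\tilde p]}{p(C)^2}\le\frac{2^{-h_2t+\ell}}{n\,p(C)}\le\frac{2^{h_1s+d_1(t-s)+2\ell}}{n}\le2^{-\ell}.\tag{7}$$
The last step uses $s\le\sigma T$ and $d_1\le h_1$.

It remains to bound the weight lost in Steps 2 and 3. We have
$$\hat p(C)\ge\tilde p-\sum_{w\in G}\frac{N(w)}n\Big[B(y^t\|w)\,I(w\text{ does not survive})+|\hat B(w)-B(y^t\|w)|\Big].\tag{8}$$
By exchangeability, $E[(N(w)/n)I(\mathcal E)]$ equals $A(w\|y^t)$ times the probability of the event $\mathcal E$ given that the first cached output begins with $w$. Under this conditioning, $N(w^u)-1$ is binomial with mean $\mu\ge(n-1)2^{-h_1u-\ell}$.

If $r_u=1$, then $w^u$ cannot be discarded for being too rare. If $r_u>1$, then $\mu\ge2^{\ell-1}r_u$, and Chebyshev's inequality bounds the probability of this event by $2^{3-\ell}$ once $\ell\ge2$.

Because $m_uB(y^u\|w^u)\ge2^\ell$, a test eliminates $w^u$ with probability at most $\exp(-2^\ell)$. For the same reason,
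$$E|\hat B(w)-B(y^t\|w)|\le2^{-\ell/2}B(y^t\|w).$$
The sum in (8) therefore has expectation $O(K2^{-\ell/2})\,p(C)$. Together with (7), this bounds the conditional expectation of $(1-\hat p(C)/p(C))^+$ by $1-p_G/p(C)+O(K2^{-\ell/2})$. Average over $C$. □

**Lemma 3** On a typical pattern, the uncapped sieve makes at most $2^{\psi(\beta)T+O(\ell)}$ runs of $M_2$ in expectation, for large $T$.

*Proof.* The test at checkpoint $s$ takes at most $2^{h_2T+O(\ell)}$ runs, and $\psi\ge h_2$. Step 3 takes no more runs than the tests at checkpoint $t$.

Consider consecutive checkpoints $v<u$ in $[s,t]$. These exist only if $s=s^*$. Given the cache, a word $w$ of length $v$ survives with probability at most $m_vB(y^v\|w)$. The expected number of cached runs whose prefix survives checkpoint $v$ is thus at most
$$n\,m_v\sum_{w\text{ extending }x^s}A(w\|y^v)B(y^v\|w)=n\,m_v\,p(x^s,y^v).$$
Each word tested at checkpoint $u$ accounts for at least $r_u$ of these cached runs. So the tests at $u$ take at most $m_um_v\,p(x^s,y^v)\,n/r_u$ runs in expectation.

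We have $n/r_u\le2^{\min(\beta T,\,h_1u)+O(\ell)}$, $u-v\le\ell$, and $s=\sigma T+O(\ell)$. By (6), the logarithm of our bound is at most
$$h_2u+\min(\beta T,h_1u)-h_1s-d_1(u-s)+O(\ell)=\Phi(u)+O(\ell),$$
where
$$\Phi(u)=h_2u+d_1(T-u)-(\beta T-h_1u)^+.$$
If $d_1\le h_2$, then $\Phi$ is nondecreasing and $\Phi(T)=h_2T$. If $d_1>h_2$, then $\Phi$ is nondecreasing up to $u=\beta T/h_1$ and decreasing afterwards. In both cases its maximum on $[0,T]$ is $\psi(\beta)T$. Sum over the boundedly many checkpoints. □

*Proof of Theorem 1.* Part (a) follows from Lemma 1 by conditioning on the selected setting.

For part (b), each sieve in our setting is allowed $2^{\alpha_iT-O(\ell)}$ runs of $M_i$. Choose $\varepsilon$ small enough that the cache fits within this allowance and that the cap exceeds the bound of Lemma 3 by an exponential factor. By Markov's inequality, Lemma 2 then holds for the capped sieve as well. Since $E[\hat p(C)/p(C)]\le1$ by Lemma 1, we obtain
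$$E\,|\hat p(C_k)/p(C_k)-1|\to0,\qquad E\,|\hat p'/p(C_K)-1|\to0,\tag{9}$$
where $C_1,\dots,C_K$ are now the patterns of a trajectory drawn from $p$, independently of the sieves.

Patterns of probability zero have $\hat p=0$ almost surely. Hence $S_k/p(C_{k-1})$ is the conditional expectation of $\hat p(C_k)/p(C_k)$ given $C_{k-1}$ and the sieves, and it too converges to 1 in $L^1$. It follows that
$$\frac{\prod_k\pi_k}{p(C_K)}=\prod_{k=1}^K\frac{\hat p(C_k)/p(C_k)}{S_k/p(C_{k-1})}\to1$$
in probability. The probability that the sampler produces an output is
$$\sum_{C_K}E\Big[\min\Big(\prod_k\pi_k,\ \hat p'\Big)\Big]=E\Big[\min\Big(\frac{\prod_k\pi_k}{p(C_K)},\ \frac{\hat p'}{p(C_K)}\Big)\Big],$$
which tends to 1 by (9) and Fatou's lemma.

Finally, by Hoeffding's inequality, the trials of Section 5 estimate all $J$ success probabilities to within $T^{-1/4}$, except with probability at most $2Je^{-2\sqrt T}\to0$. The selected setting therefore also succeeds with probability tending to 1. □

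## B PROOF OF THEOREM 2

The input and output of a run together form a trajectory. A *match in $S$* occurs when the same trajectory in a set $S$ arises in both a run of $M_1$ and a run of $M_2$.

**Lemma 4** Draw a model pair at random from a finite family, and let $S$ be a fixed set with $p(S)\ge3/4$ for every member. Suppose that every procedure with budgets $(n_1,n_2)$ obtains a match in $S$ with probability at most $\mu$. Then every estimator with these budgets satisfies $P(|\hat\theta-\theta|\ge1/2)\ge1/2-\mu$ on some sign extension of some member.

*Proof.* Let $\xi$ and $g(x,y)$, for $(x,y)\in S$, be independent fair signs. On $S$, let $M_1$ output $g(x,y)$ and let $M_2$ output $\xi g(x,y)$. Off $S$, let both output $+1$. Then $\theta=1$ if $\xi=1$, and $\theta\le-1/2$ otherwise. An estimate with error below $1/2$ therefore reveals $\xi$.

Consider a second experiment in which $M_2$ uses an independent table $g'$ in place of $\xi g$. Generate table entries when they are first needed. Until a match in $S$ occurs, each sign observed on $S$ is either fresh and fair or a repeat of an earlier sign from the same model. So the experiments can be coupled to agree until then.

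In the second experiment the transcript is independent of $\xi$. Moreover, the procedure could generate the signs itself, so a match has probability at most $\mu$. Thus $\xi$ is identified in the first experiment with probability at most $1/2+\mu$. Some realization of the pair, $g$ and $\xi$ gives the assertion. □

**Lemma 5** Suppose that each of at most $n$ successive trials yields at most one label, and that each particular label has conditional probability at most $\rho$ given the past. With probability at least $1-2^{-T}$, no label occurs more than $\kappa=\lceil6n\rho+\log n+T\rceil$ times.

*Proof.* Choose a first occurrence and $\kappa$ later trials that repeat it. The probability in question is at most $n\binom n\kappa\rho^\kappa\le n(en\rho/\kappa)^\kappa\le n2^{-\kappa}$. □

When we apply Lemma 5, we bound the probability that a run creates a match while the multiplicity bounds still hold, and then add the probability that they ever fail. We may assume that $n_1,n_2\ge1$.

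*Proof of Theorem 2(a).* For a small $\varepsilon>0$, let $S$ consist of the trajectories of positive probability that satisfy
$$A(x\|y)\le2^{-(h_1-\varepsilon)T},\qquad B(y\|x)\le2^{-(h_2-\varepsilon)T},$$
$$B(y\|x)\ge2^{(d_1-\varepsilon)T}p(y),\qquad A(x\|y)\ge2^{(d_2-\varepsilon)T}p(x).$$
By regularity, $p(S)\to1$. In view of Lemma 4, it suffices to show that a match in $S$ has vanishing probability.

For every input $y$ with $p(y)>0$, a run of $M_1$ lands in $S$ with probability
$$\sum_{x:(x,y)\in S}A(x\|y)\le2^{-(d_1-\varepsilon)T}\sum_x\frac{A(x\|y)B(y\|x)}{p(y)}=2^{-(d_1-\varepsilon)T}.\tag{10}$$
For other inputs it cannot land in $S$. This settles the case $\alpha_1<d_1$, and the case $\alpha_2<d_2$ is symmetric.

Now suppose that $\alpha_i<h_i-\varepsilon$ for both $i$. Label each run of $M_1$ that lands in $S$ by its output $x$. By Lemma 5, every label occurs $O(T)$ times. A run of $M_2$ on $x$ then has only $O(T)$ outputs that would match an earlier run in $S$, and each has probability at most $2^{-(h_2-\varepsilon)T}$. So some run of $M_2$ creates a match with probability at most
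$$O(T)\,n_22^{-(h_2-\varepsilon)T}+2^{-T}\to0.$$
The same argument applies to matches created by a run of $M_1$. □

*Proof of Theorem 2(b).* We first construct models with the prescribed rates. A *stream of rate $r$* has $\lfloor rt\rfloor-\lfloor r(t-1)\rfloor$ bits at step $t$. Pad these blocks to a fixed length, and let the models ignore the padding in their inputs.

Model $M_1$ emits fair bits $a=(a',a'')$ in streams of rates $d_1$ and $h_1-d_1$. Model $M_2$ emits fair bits $b=(b',b'')$ in streams of rates $d_2$ and $h_2-d_2$. In addition, at step $t+1$, model $M_1$ repeats the block $b'_t$ from its input, and $M_2$ emits
$$c_{t+1}=a'_t\oplus F_t(a^{t-1},b^{t-1}).\tag{11}$$
Here $F$ is a table of bit strings, fixed as part of the model. All cross-dependence is delayed by one step, so the construction can also be mirrored.

For every $F$, given $a''$ and $b$, the map from $a'$ to $c$ in (11) is triangular and bijective. Counting fair bits shows that (2)–(4) hold with errors $O(1)$, uniformly in $F$.

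Let $(\alpha_1,\alpha_2)$ lie outside the closure of $\mathscr R$. Since $d_i\le h_i$, we cannot have both $d_1>h_2$ and $d_2>h_1$. By symmetry, assume that $d_2\le h_1$. If part (a) applies, we are done. Otherwise $\alpha_i\ge d_i$ for both $i$, and so
$$\alpha_1<h_1,\qquad h_2\le\alpha_2<\psi(\alpha_1).$$
This forces $d_1>h_2$, and we can choose $\tau\in(\alpha_1/h_1,1)$ with $\alpha_2<h_2\tau+d_1(1-\tau)$.

Set $s=\lfloor\tau T\rfloor$. Let $\rho_1$, $\rho_2$ and $\lambda$ be the probabilities that fair bits take a prescribed value in $a^s$, in $b^s$, and in $(a'_{s+1},\dots,a'_{T-1})$, respectively. Then
$$n_1\rho_1\to0\quad\text{and}\quad n_2\rho_2\lambda\to0\quad\text{exponentially fast.}\tag{12}$$

Draw the entries of $F$ independently and uniformly, and apply Lemma 4 with $S$ the set of all trajectories. The *node* of a run is the pair $(a^s,b^s)$ in its trajectory. A run of $M_2$ is said to *visit* its node. A run of $M_1$ is *viable* if its trajectory satisfies (11) for all $s<t<T$. A match requires a viable run of $M_1$ whose node is visited.

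By Lemma 5, each value of $a^s$ is output by at most $\kappa_1=O(T)$ runs of $M_1$. Each value of $b^s$ is output by at most $\kappa_2=6n_2\rho_2+O(T)$ runs of $M_2$. There are two cases.

*The node is visited before the run of $M_1$.* Condition on $F$ and the past. The run's input fixes $b^s$, and at most $\kappa_2$ visited nodes have this value. The output $a^s$ hits one of them with probability at most $\kappa_2\rho_1$. Given $a^s$, viability prescribes each later block $a'_t$ in turn, and so has probability $\lambda$. Summing over runs gives at most $n_1\rho_1\kappa_2\lambda$, which tends to zero by (12).

*The node is first visited after the run of $M_1$.* Consider a run of $M_2$, and condition on the past transcript but not on $F$. Its input fixes $a^s$, which was output by at most $\kappa_1$ earlier runs of $M_1$. Take one of these whose node is still unvisited. The current run visits that node with probability $\rho_2$.

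The table entries that determine viability have arguments extending the node. No earlier run has consulted them, so they are uniform and independent of the transcript and of the current $b^s$. Viability therefore has conditional probability $\lambda$. Summing over runs gives at most $n_2\kappa_1\rho_2\lambda$, which tends to zero by (12).

Lemma 4 now supplies, for each $T$, a table and a sign extension on which the estimator errs as required. The resulting sequence is regular with the prescribed rates. □

## C REMAINING PROOFS

*Proof of Corollary 1.* Suppose, by symmetry, that $h_2\le h_1$. If $\alpha>E$, choose $\alpha'\in(E,\alpha)$. Since $\psi\le\max(d_1,h_2)\le E$, we have $(\alpha',\alpha')\in\mathscr R_1$, and Theorem 1 applies. If $\alpha<E$, then $(\alpha,\alpha)$ meets one of the conditions of Theorem 2(a). □

*Proof of Corollary 2.* Let $B=\prod_{i\ge2}B^{(i)}$ be the product of the causal likelihoods of $M_2,\dots,M_L$. Use the sieve with $s^*=0$ and $\beta=d_1$. Test a word separately on each $M_i$, $i\ge2$, supplying the other streams from $y^u$ and using $m_{i,u}=\lceil2^{\hat h_iu+2\ell}\rceil$ runs. The word survives if each model reproduces its own stream at least once. Let $\hat B$ be the product of the separate fractions from Step 3. The settings now include the choice of the cached model and one rate per model, so their number remains polynomial.

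By independence, $\hat B$ is unbiased, so Lemma 1 holds. Lemma 2 holds with $h_2$ replaced by $h_2+\dots+h_L$, once each $\log B^{(i)}$ is required to be typical to within $\ell/L$. Its error terms grow by a factor depending only on $L$.

In Lemma 3, survival has probability at most $B\prod_im_{i,v}$. The expected number of words tested at $u$ is thus at most
$$n\,p(y^v)\prod_im_{i,v}\le2^{d_1(T-u)+O(\ell)}.$$
Each takes at most $L\,2^{h_2u+O(\ell)}$ runs. The total exponent is $\max(d_1,h_2)$, and the proof of Theorem 1 applies.

For the converse, place the signs of Lemma 4 on $M_1$ and $M_2$, and give the other models constant signs. Define $S$ by the upper bounds on $A$ and $B^{(2)}$ and the lower bound on $B/p(y)$ used for Theorem 2(a). If $\alpha<d_1$, use (10). If $\alpha<h_2\le h_1$, use the multiplicity argument for $M_1$ and $M_2$, each of whose inputs contains the other's output. □

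*Proof of Theorem 3.* For (a), repeat the following for $t=1,\dots,T+1$. Run $M_1$ on $y^{t-1}$ a total of $n$ times, and select an output $x$ in proportion to $B(y^{t-1}\|x^{t-1})$, giving up if all weights vanish. If $t\le T$, draw $y_t$ from $B_t(\cdot\mid x^t,y^{t-1})$. If $t=T+1$, return $(x,y)$.

Given $y^{t-1}$, let $V_1,\dots,V_n$ be the weights divided by $p(y^{t-1})$. They have mean 1. If $\bar V$ is their average, then normalizing by $\bar V$ rather than by 1 causes a total-variation error of at most $\frac12E|\bar V-1|$. Truncation at $2^{\gamma+1}$ gives
$$E|\bar V-1|\le2E[V_1I(V_1>2^{\gamma+1})]+(2^{\gamma+1}/n)^{1/2}.$$
Set $\iota_t=\log[B(Y^t\|X^t)/p(Y^t)]$. Averaged over $Y^{t-1}\sim p$, the expectation on the right equals $P(\iota_{t-1}>\gamma+1)$. The process $2^{-\iota_t}$ is a nonnegative supermartingale, so the conditional form of Markov's inequality bounds this probability by $2\eta(\gamma)$. Add the errors of the $T+1$ steps.

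For (b), let $S$ be the set of trajectories of positive probability on which $\iota>\gamma$. Compare the extension in which all signs are $+1$ with the one in which $M_1$ outputs $-1$ on $S$. Their values of $\theta$ differ by $2\eta(\gamma)$. As in (10), the two transcripts can be coupled to agree except with probability $n2^{-\gamma}$. The two error probabilities therefore sum to at least $1-n2^{-\gamma}$. □

*Proof of Proposition 1.* Write $Z_t=(X_t,Y_t)$. We use the fact that $E[2^{-\Delta}]\le1$ implies $E|\Delta|\le E[\Delta]+4$.

Suppose first that $p$ is stationary and ergodic, and extend it to negative times. For a finite alphabet, $-\log p(X_0\mid Z_{-k}^{-1})$ and $-\log p(Y_0\mid X_0,Z_{-k}^{-1})$ converge in $L^1$ as $k\to\infty$, as in the proof of the Shannon–McMillan theorem (Billingsley 1965, Section 13). The mean ergodic theorem then gives (2).

Let $h_2+d_1$ be the entropy rate of $Y$, and write
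$$p(X^s,Y^t)=p(Z^s)\,p(Y_{s+1}^t)\,2^\Delta.$$
Then $E[2^{-\Delta}]\le1$. Also $E[\Delta]$ is a mutual information bounded by $H(Z^s)+H(Z^{t-s})-H(Z^t)=o(T)$. Hence $\Delta=o_P(T)$, and the Shannon–McMillan theorem gives (3). The proof of (4) is the same.

Finally, let $p\le C_0\,\bar p$ with $\bar p$ stationary and ergodic. Each log-likelihood in (2)–(4) exceeds its counterpart under $\bar p$ by a variable $\Delta$ with $E[2^{-\Delta}]\le1$. By the chain rule and data processing for relative entropy, $E[\Delta]\le\log C_0$. Thus $\Delta=O_P(1)$. Convergence in $\bar p$-probability implies convergence in $p$-probability, which completes the proof. □
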